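# The Cost of Voronoi Certificates for Positivity Conditions, with Applications to Partial Monotonicity of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network is partially monotonic whenever the relevant partial derivative is positive. The LipVor algorithm proves positivity by placing a certified ball around each evaluated point and checking that every ball contains its Voronoi cell. This test is stronger than asking the balls to cover the domain, and we determine how much it loses. Let $\kappa$ be the Lipschitz constant times the diameter, divided by the margin $\varepsilon$. In each dimension $n\ge2$, we construct a function that is proved positive by $n+2$ balls and $\varepsilon$-positive by $O(\log\kappa)$ balls. However, every set passing the Voronoi test has $\Omega(\kappa^{2(n-1)/3})$ points, and LipVor uses $\Omega(\kappa^{n-1})$. The exponent $2(n-1)/3$ is exact: on any convex domain, a new algorithm passes the test with $O(\kappa^{2(n-1)/3})$ evaluations per ball of the smallest proof of $\varepsilon$-positivity. On the square, the exact exponent of the loss is $1/3$. The lower bounds on certificate size also hold for partial derivatives of tanh networks.

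## I. Introduction

In applications such as credit scoring, an artificial neural network (ANN) may be acceptable only if it is monotonic in certain inputs. Polo-Molina, Alfaya and Portela [1] verify this property by treating a partial derivative as an $L$-Lipschitz black box $f$. A value $f(p)>0$ proves positivity on the ball of radius $f(p)/L$ around $p$. Their algorithm, LipVor, adds points until each ball contains the Voronoi cell of its center, or until a value below $\varepsilon$ appears. They bound the number of steps by $O(\kappa^n)$, where $\kappa=L\operatorname{diam}(\Omega)/\varepsilon$, and propose other tessellations and coverage tests as future work.

Proofs by ball covers go back to Evtushenko [2]. In dimension one, Hansen, Jaumard and Lu [3] showed that Piyavskii's algorithm is within a constant factor of the best cover. In higher dimensions, Bachoc, Cesari and Gerchinovitz [4] described the cost of certified optimization by an integral, provided that the true Lipschitz constant is at most $(1-\eta)L$. Zhao [5] showed, for the supremum norm, that this description loses a factor of order $\eta^{-(n-1)}$. In our setting, such packing arguments place LipVor within a factor $O(\kappa^{n-1})$ of the best cover.

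Nevertheless, these works do not separate the cost of choosing the points from the cost of the test itself. Power diagrams [6] decide coverage exactly, whereas Voronoi diagrams ignore the radii. A related advantage of weights is known for nearest-neighbor classification of finite samples [7]. To our knowledge, no lower bound was known for the loss caused by the test of [1], and no upper bound beyond the packing estimate.

This paper gives matching bounds. The table shows the largest ratio between the smallest set passing the Voronoi test and the smallest cover, up to powers of $\log\kappa$.

| Cover used for comparison | Domain | Largest ratio |
|---|---|---|
| Proves $f>0$ | ball | $\kappa^{n-1}$ |
| Proves $f\ge\varepsilon$ | ball | $\kappa^{2(n-1)/3}$ |
| Proves $f\ge\varepsilon$ | square | $\kappa^{1/3}$ |
| Proves $f\ge\varepsilon$ and has polylogarithmic size | cube | $\kappa^{(n-1)/3}$ |
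| Proves $f>0$, with $\operatorname{Lip}f\le(1-\eta)L$ and $\kappa\gtrsim1/\eta$ | ball | $\eta^{-2(n-1)/3}$ |

The upper bounds listed for the ball hold on every compact convex domain. The lower bounds hold however the points are placed. Hence they also apply to the centroidal Voronoi tessellations and cubic grids suggested in [1].

Three classical ideas enter the upper bounds: Lipschitz sizing functions from mesh generation [8], the regularity of transport rays [9], and Dudley's $\sqrt\varepsilon$-net on an enclosing sphere [10]. The new ingredient is a limit on how fast the distance to the nearest evaluated point can grow, together with a construction that attains this limit.

Section II presents the lower bounds, Section III the upper bounds, and Section IV the application to ANNs. Section V concludes. The longer proofs are in the appendices.

## II. Positivity Certification: Voronoi Certificates and Ball Covers

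### A. Certificates and Their Sizes

Let $n\ge2$ and $m=n-1$, and let $\Omega\subset\mathbb R^n$ be compact and convex. Norms are Euclidean, and $B$ and $\bar B$ denote open and closed balls. After dividing by $L$, we assume that $f$ is 1-Lipschitz. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ unless stated otherwise, and $\kappa$ is large in terms of $n$. In upper bounds we rescale so that $\operatorname{diam}\Omega=1$, which gives $\kappa=1/\varepsilon$.

**Definition II.1.** A nonempty finite set $\mathcal P\subset\Omega$ of *sites* is a *Voronoi certificate* for $f$ if $\|x-p\|<f(p)$ whenever $x\in\Omega$ and $p$ is a site nearest to $x$. We write:

- $V(f)$ for the least size of a Voronoi certificate;
- $C(f)$ for the least number of balls $B(p,f(p))$, $p\in\Omega$, that cover $\Omega$;
- $C_\varepsilon(f)$ for the least number of balls $\bar B(p,f(p)-\varepsilon)$, $p\in\Omega$, that cover $\Omega$.

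Being a Voronoi certificate is the hypothesis of [1, Theorem II.2], with cells clipped to $\Omega$. It implies coverage, so $C(f)\le V(f)$. If instead $x$ is assigned to the site minimizing $\|x-p\|^2-f(p)^2$, the test succeeds exactly when the balls cover $\Omega$. Thus $C(f)$ is the cost of the same test with power cells.

Each step of LipVor adds the furthest point $v$ of the cell of some site $p$ with $\|v-p\|\ge f(p)$. Since $f(v)\le f(p)+\|v-p\|$,

$$\text{every added point $v$ is at distance at least $f(v)/2$ from all earlier sites.}\tag{1}$$

**Proposition II.1.** *If $f\ge\varepsilon$, then LipVor adds $O(C(f)\kappa^m)$ points. In particular, $V(f)\lesssim C(f)\kappa^m$.*

*Proof.* Fix a ball $B(q,f(q))$ of a cover. The added points in it with $f\in[t,2t)$ lie within $2t$ of its boundary. By (1), they are $t/2$-separated and exist only if $t\le2$. Hence there are $O(t^{-m})$ of them. Sum over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and over the balls. ∎

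### B. Local Constraints on the Sites

We first describe the obstruction informally. Suppose that $f$ is the distance to a surface plus a small number $\gamma$. A site at height $H$ above the surface certifies a patch of radius about $\sqrt{\gamma H}$. Across this patch, the distance to the site changes only by about $\gamma$. Therefore, a single low site forces its neighbors to be low. Over a length $\ell$, the height can reach only about $(\gamma\ell^2)^{1/3}$, so all the patches are small.

To make this precise, let $\Sigma\subset\mathbb R^n$ be closed and put $D=\operatorname{dist}(\cdot,\Sigma)$. Assume that each $p$ with $D(p)\le\tau$ has a nearest point $\hat p\in\Sigma$ satisfying

$$\tfrac12\|x-\hat p\|^2\le\|x-p\|^2-D(p)^2\le2\|x-\hat p\|^2\qquad(x\in\Sigma).\tag{2}$$

**Lemma II.2.** *Let $o\in S\subset\Sigma\cap\Omega$, where every point of $S$ is joined to $o$ by a path in $S$ of length at most $\ell$. For $\gamma>0$, put*

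$$H=16(\gamma\ell^2)^{1/3},\qquad s=\sqrt{\gamma H}.$$

*Assume that $s\le\ell$, $2\varepsilon+s\le H/2$ and $H\le\tau$. Suppose that $f(p)\le\max\{2\varepsilon,\|p-o\|\}$ for all $p$, and that $f(p)\le\max\{2\varepsilon,D(p)+\gamma\}$ for $p$ within $\tau$ of $S$.*

*Then, in any Voronoi certificate, the points of $S$ in the cell of a site $p$ lie in*

$$B(p,2\varepsilon)\ \cup\ \bar B\Big(\hat p,\,2\sqrt{\gamma\min\{H,f(p)\}}\Big).\tag{3}$$

*Proof.* Let $u(x)$ be the distance from $x$ to the nearest site. The first bound on $f$ gives $u(o)<2\varepsilon$.

Take $x\in S$ with $u(x)\le H$, and a nearest site $p$. Since $u(x)<f(p)$, either $u(x)<2\varepsilon$ or $u(x)<D(p)+\gamma$. In the second case, (2) gives

$$\|x-\hat p\|^2\le2\big(u(x)^2-D(p)^2\big)\le4\gamma\,u(x).$$

Thus $x$ lies in (3), and it remains to show that $u\le H$ on $S$.

Let $x'\in S$ be within $s$ of $x$. In the first case, $u(x')\le2\varepsilon+s\le H/2$. In the second, $\|x'-\hat p\|\le3s$, so (2) gives $u(x')^2\le u(x)^2+18s^2$.

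Any point of $S$ is reached from $o$ in at most $2\ell/s$ such steps. By induction, after $j$ steps we have $u^2\le H^2/4+18js^2$. Since $\ell s=H^2/64$, this bound stays below $H^2$, which justifies every step of the induction. ∎

### C. Global Lower Bounds

A low site can be forced by ensuring that no distant ball contains $o$. As shown in Appendix A, this change costs a ball cover only a logarithmic factor. In contrast, Lemma II.2 spreads its effect on a Voronoi certificate over all of $S$.

**Theorem II.3.** *For every $n\ge2$ and all small $\varepsilon$, each of the following holds for some 1-Lipschitz function $f\ge2\varepsilon$.*

*(a) On the unit ball, $C(f)\le n+2$ and $C_\varepsilon(f)\lesssim\log\kappa$, but $V(f)\gtrsim\kappa^{2m/3}$. Moreover, LipVor adds $\gtrsim\kappa^m$ points from any initial set of at most $c_n\kappa^{2m/3}$ points, where $c_n>0$.*

*(b) On the unit ball, $C(f)\le n+2$, but $V(f)\gtrsim\kappa^m$.*

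*(c) On $[-1,1]^n$, $C_\varepsilon(f)\lesssim\log\kappa$, but $V(f)\gtrsim\kappa^{m/3}$.*

*(d) On $[-1,1]^n$, with $n\ge4$ and $b=\lfloor\sqrt n\rfloor$,*

$$V(f)/C_\varepsilon(f)\gtrsim\kappa^{(b-1)(4b-3)/6}/\log\kappa .$$

By part (b), no choice of sites improves Proposition II.1 against covers without a margin. The exponent in part (d) is $2n/3-O(\sqrt n)$, so in high dimension the cube is nearly as unfavorable as the ball.

## III. Construction of Small Voronoi Certificates

### A. From a Ball Cover to a Voronoi Certificate

A cover by certified balls of equal radius is already a Voronoi certificate. Our construction lets the radius vary, but no faster than the rate suggested by Lemma II.2.

Let finitely many balls $B_i=\bar B(q_i,r_i)$ cover $\Omega$, with $q_i\in\Omega$ and $0<r_i\le f(q_i)$. Put

$$F_i(x)=r_i-\|x-q_i\|,\qquad F=\max_iF_i,$$

so that $0\le F\le f$ on $\Omega$. For $d\in[\varepsilon,1]$, let $e(d)$ be one of the functions $\varepsilon$, $\varepsilon+d^2$ or $\eta d$, where $0<\eta\le1$. It represents the slack available at scale $d$. Set

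$$h(d)=\big(e(d)\,d^2\big)^{1/3}.$$

**Proposition III.1.** *Let $G:\mathbb R^n\to[\varepsilon,1]$ be 1-Lipschitz, and assume the following.*

*(i) $h(G)\le Kr_i$ on each $B_i$.*

*(ii) If $x\in\Omega$, $p\in\Omega\cap B_j$, $\|p-q_j\|\ge r_j/2$ and $\|x-p\|\le G(x)/2$, then*

$$e(G(x))\le K\big(F(x)+f(p)-F_j(p)\big).$$

*(iii) For each $d\in(0,1]$, the set $\{x\in\Omega:G(x)\le d\}\cup\bigcup_{r_i\le d}B_i$ can be covered by $M$ balls of radius $d$.*

*Then there is a Voronoi certificate, determined by $\Omega$, the balls, $e$, $G$ and $K$, of size*

$$O_{n,K}\Big(M\sum_d\big(d/e(d)\big)^{2m/3}\Big),$$

*where $d$ runs over the powers of two in $[\varepsilon,1]$.*

The proof is in Appendix B.

### B. The Algorithm

For a black box, the cover must first be found. A *cell of level $d$* is a nonempty intersection of $\Omega$ with a closed cube of diameter $d$ from a fixed dyadic grid, where $d=1,\frac12,\frac14,\dots$

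**Algorithm 1.** Start with the cells of level 1, and process each cell $Q$ of level $d$ as follows.

1. Choose $x_Q\in Q$. Evaluate $f$ at $x_Q$ and on a maximal $\frac12\sqrt{\varepsilon d}$-separated subset of $\Omega\cap\partial B(x_Q,2d)$. If a value is below $\varepsilon$, return the counter-example.
2. For each of these points $q$, put $r=\min\{f(q)-\varepsilon/2,\,3d\}$. Record the ball $\bar B(q,r)$ if $r\ge d$.
3. If these balls do not cover $Q$, process the children of $Q$.

Finally, apply Proposition III.1 to the recorded balls, with $e(d)=\varepsilon$ and the function $G$ in (9). Evaluate $f$ at the resulting sites and return them.

The points of step 1 are not kept as sites. When $f\ge\varepsilon$, LipVor started from the returned set stops at its first test.

**Theorem III.2.** *Let $\Omega$ be compact and convex, and let $f\ge\varepsilon$ be 1-Lipschitz.*

*(a) Algorithm 1 returns a Voronoi certificate after $O(C_\varepsilon(f)\kappa^{2m/3})$ evaluations. In particular, $V(f)\lesssim C_\varepsilon(f)\kappa^{2m/3}$.*

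*(b) If $\Omega$ is a box, then $V(f)\lesssim C_\varepsilon(f)^{\lceil n/2\rceil}\kappa^{m/3}$.*

*(c) If $f$ is $(1-\eta)$-Lipschitz, then $V(f)\lesssim C(f)\,\eta^{-2m/3}\log\kappa$.*

The proof is in Appendix C. Part (a) matches Theorem II.3(a) up to one logarithm. Part (b) matches Theorem II.3(c) up to logarithms, and it is linear in $C_\varepsilon(f)$ when $n=2$.

Part (c) is also sharp up to logarithms. Take $f$ from Theorem II.3(a), which satisfies $f\le2$, and let $\eta=\varepsilon/4$. Then $f-\varepsilon/2\le(1-\eta)f\le f$. Consequently, $C((1-\eta)f)\lesssim\log(1/\eta)$, while $V((1-\eta)f)\ge V(f)\gtrsim\eta^{-2m/3}$.

## IV. Extension: Partial Monotonicity of ANNs

The gap between $V$ and $C_\varepsilon$ survives small uniform perturbations. Hence it occurs for actual networks, even when their weights are known.

**Corollary IV.1.** *Let $f$ be as in Theorem II.3(a), (c) or (d), and fix an input $x_r$. There is a tanh network $g$ with one hidden layer such that $g_{x_r}$ is positive and 1-Lipschitz on $\Omega$, and*

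$$C_{\varepsilon/2}(g_{x_r})\le C_\varepsilon(f),\qquad V(g_{x_r})\ge V(f).$$

*Proof.* The formulas in Appendix A define $f$ as a 1-Lipschitz function on $\mathbb R^n$. Mollify it, multiply by a constant slightly below 1, and subtract $\varepsilon/4$. This gives a smooth $\psi$ with $\|\nabla\psi\|<1$ and $f-\varepsilon/2<\psi<f$ on $\Omega$.

By [11], tanh networks with one hidden layer approximate any $C^2$ function, together with its derivatives up to order two, uniformly on compact sets. Apply this to a smooth antiderivative of $\psi$ in $x_r$. For a close enough approximation $g$, the function $g_{x_r}$ satisfies the same inequalities as $\psi$, and these imply all the claims. ∎

These examples need a nearly exact Lipschitz constant. If $\operatorname{Lip}f\le L/2$, then $f\ge f(q)/2$ on the ball certified by $q$. By (1), LipVor then adds only $O(1)$ points per ball of any cover. Therefore, the loss studied here appears when conservative estimates, such as products of weight norms, are replaced by sharp ones. Theorem III.2(c) describes this transition.

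## V. Conclusions

Against the smallest proof of $\varepsilon$-positivity, LipVor can lose a factor $\kappa^{n-1}$, up to a logarithm. A better choice of sites reduces the factor to $\kappa^{2(n-1)/3}$. No choice of sites achieves a smaller exponent, so further progress requires another test, such as one based on power cells.

Our bounds count evaluations in fixed dimension and do not address running time. A logarithmic gap remains between the upper and lower bounds. The exact exponent on cubes of dimension at least three also remains open when the cover has unrestricted size.

## Appendix A: Proof of Theorem II.3

We first show that forcing a site near $o$ is cheap for ball covers.

**Lemma A.1.** *Let $f_0\ge2\varepsilon$ be 1-Lipschitz on $\Omega$, with $f_0(o)\le A\varepsilon$. Define*

$$f(x)=\min\big\{f_0(x),\ \max\{2\varepsilon,\|x-o\|\}\big\}.\tag{4}$$

*Then $C_\varepsilon(f)=O_{n,A}(C_{2\varepsilon}(f_0)\log\kappa)$.*

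*Proof.* Let $K=2A+8$. Since $f\ge2\varepsilon$, the set $\Omega\cap B(o,K\varepsilon)$ is covered by $O_{n,A}(1)$ balls $\bar B(q,f(q)-\varepsilon)$.

Fix a ball $\bar B(p,f_0(p)-2\varepsilon)$ of a cover for $f_0$. Using dyadic annuli around $o$, write its intersection with $\Omega\setminus B(o,K\varepsilon)$ as a union of $O_{n,A}(\log\kappa)$ compact pieces $W$ with $\operatorname{diam}W\le\operatorname{dist}(o,W)/\sqrt K$. We cover each piece by one ball.

Let $y\in W$ be furthest from $p$, and put $\lambda=\|y-p\|$ and $\rho=\|y-o\|$. Choose $\theta\in(0,1]$ with $(1-\theta)\rho^2=K\varepsilon\theta\lambda$. Set $a=\theta\lambda$ and $q=y+\theta(p-y)\in\Omega$. Then $f_0(q)\ge a+2\varepsilon$, and for every $x$,

$$\|x-q\|^2=(1-\theta)\|x-y\|^2+\theta\|x-p\|^2-\theta(1-\theta)\lambda^2 .$$

For $x\in W$, this identity gives $\|x-q\|^2\le a^2+a\varepsilon$.

For $x=o$, we have $\|o-p\|\ge f_0(p)-f_0(o)\ge\lambda-A\varepsilon$, so $\|o-p\|^2\ge\lambda^2-2A\varepsilon\lambda$. The identity then gives $\|o-q\|^2\ge a^2+8a\varepsilon$. If $a\ge\varepsilon$, this implies $\|o-q\|\ge a+2\varepsilon$. If $a<\varepsilon$, the same conclusion follows from $\|o-q\|\ge\rho-a$.

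Hence $f(q)\ge a+2\varepsilon$, and $W\subset\bar B(q,f(q)-\varepsilon)$. ∎

**Parts (a) and (b).** Let $\Sigma=S$ be the unit sphere, fix $o\in S$, and define

$$f(x)=\max\big\{2\varepsilon,\ \min\{1-\|x\|+\gamma,\ \|x-o\|\}\big\}.$$

Take the $n+1$ vertices $q$ of a regular simplex centered at the origin, with $\|q\|=\gamma/2$. They satisfy $f(q)\ge\|q-o\|$. For $x\in\Omega\setminus\{o\}$, some vertex has $\langle x-o,q\rangle>0$, and then

$$\|x-q\|^2-\|o-q\|^2=\|x\|^2-1-2\langle x-o,q\rangle<0 .$$

Adding the ball centered at $o$ gives $C(f)\le n+2$.

For $x\in\Sigma$, we have $\|x-p\|^2-D(p)^2=\|p\|\,\|x-\hat p\|^2$. Thus (2) holds with $\tau=1/2$, and we take $\ell=\pi$. For either $\gamma=2\varepsilon$ or $\gamma=\varepsilon^{3/2}$, Lemma II.2 applies. Each cell therefore contains area $O((\varepsilon+\gamma^{2/3})^m)$ of $S$, and

$$V(f)\gtrsim(\varepsilon+\gamma^{2/3})^{-m}.$$

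The choice $\gamma=\varepsilon^{3/2}$ proves (b).

For (a), take $\gamma=2\varepsilon$, which gives $V(f)\gtrsim\kappa^{2m/3}$. On $\Omega$, the function $f$ has the form (4) with $f_0=1-\|x\|+2\varepsilon$. Since $C_{2\varepsilon}(f_0)=1$, Lemma A.1 gives $C_\varepsilon(f)\lesssim\log\kappa$.

Consider now the final diagram of LipVor. For small $c_n$, the cells of the initial points contain at most a quarter of the area of $S$. By (3), the cell of any site $p$ contains area $O((\varepsilon f(p))^{m/2})$, and it meets $S$ only if $D(p)<f(p)$.

By (1), only $O(t^{-m})$ added sites have $f\in[t,2t)$ and a cell meeting $S$. Together, their cells contain area $O((\varepsilon/t)^{m/2})$. Summing over dyadic $t\ge A\varepsilon$, for a large constant $A$, accounts for at most another quarter. Every remaining cell contains area $O(\varepsilon^m)$, so there are $\gtrsim\kappa^m$ of them.

**Part (c).** Let $\Sigma=\{x_n=0\}$, $o=0$ and $S=\Sigma\cap\bar B(0,\sqrt\varepsilon)$. Put $\gamma=(8n+2)\varepsilon$ and $f_0=\operatorname{dist}(\cdot,2S)+\gamma$, and define $f$ by (4).

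Lemma II.2 applies with $\tau=\ell=\sqrt\varepsilon$, since $H\asymp\varepsilon^{2/3}$ and $s\asymp\varepsilon^{5/6}$. Hence $V(f)\gtrsim(\sqrt\varepsilon/s)^m\asymp\kappa^{m/3}$.

By Lemma A.1, it suffices to show that $C_{2\varepsilon}(f_0)=O(1)$. Write $\mathbf e_i$ for the coordinate vectors.

- If $\|x\|\le4\sqrt{n\varepsilon}$, then one of the points $q=\pm\mathbf e_n$ has $\|x-q\|\le1+8n\varepsilon=f_0(q)-2\varepsilon$.
- If $4\sqrt{n\varepsilon}\le\|x\|\le1/\sqrt n$, choose $q=\pm\mathbf e_i$ with $\langle x,q\rangle\ge\|x\|/\sqrt n$. Then $\|x-q\|^2\le1-4\sqrt\varepsilon$, so $\|x-q\|\le1-2\sqrt\varepsilon\le f_0(q)-2\varepsilon$.
- On the rest of the cube, $f_0\gtrsim1$, so $O(1)$ further balls suffice.

**Part (d).** Write $x=(x',x'')$, where $x'=(x_1,\dots,x_b)\in(\mathbb R^b)^b$ and $x''\in\mathbb R^{n-b^2}$. With $\rho=1/(2b)$, let

$$\Sigma=S=\{x:\ \|x_1\|=\dots=\|x_b\|=\rho,\ x''=0\}.$$

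Fix $o\in S$, put $f_0=D+3\varepsilon$, and define $f$ by (4). The identity for spheres, applied in each block, gives (2) with $\tau=\rho/2$. The manifold $S$ is connected and has dimension $b(b-1)$. Hence Lemma II.2 gives $V(f)\gtrsim\kappa^{2b(b-1)/3}$.

By Lemma A.1, it suffices to show that $C_{2\varepsilon}(f_0)\lesssim\kappa^{(b-1)/2}$. Use centers $q=(q',q'')$ of the following form. The part $q'$ is zero, or has a single nonzero block taken from a $\sqrt\varepsilon$-net of the unit sphere of $\mathbb R^b$. The part $q''$ is zero or a signed coordinate vector. There are $O(\kappa^{(b-1)/2})$ such centers, and

$$\|x-q\|^2-D(q)^2=\sum_i(\|x_i\|^2-\rho^2)-2\big(\langle x',q'\rangle-\rho\|q'\|\big)+\big(\|x''\|^2-2\langle x'',q''\rangle\big).$$

Suppose that $D(x)\le\rho$. Then $\|x''\|\le1/\sqrt n$, so some $q''$ makes the last bracket nonpositive. Let $u=\max_i\|x_i\|\le2\rho$. If $u\le\rho$, the choice $q'=0$ makes the whole expression nonpositive. Otherwise, choose $q'$ in the longest block, nearest to its direction. The expression is then at most

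$$(u-\rho)\big(b(u+\rho)-2\big)+u\varepsilon\le\varepsilon\le2\varepsilon D(q).$$

In both cases, $\|x-q\|\le D(q)+\varepsilon=f_0(q)-2\varepsilon$. The region $D\ge\rho$ needs only $O(1)$ further balls. ∎

## Appendix B: Proof of Proposition III.1

We repeatedly use the following inequality, valid for a unit vector $\omega$ and $\lambda>0$:

$$\|\lambda\omega+\Delta\|\le\lambda+\langle\omega,\Delta\rangle+\|\Delta\|^2/(2\lambda).\tag{5}$$

Let $c>0$ be small in terms of $n$ and $K$. Until Step 4, implicit constants do not depend on $c$. Put

$$\varphi=c\,h\circ G,\qquad\varphi_x=\varphi(x),\qquad e_x=e(G(x)).$$

For each choice of $e$, we have $e(d)\le2d$, $\frac23\le dh'(d)/h(d)\le\frac43$ and $(h(d)/d)^2=e(d)/h(d)$. Consequently, $\varphi$ is $2c$-Lipschitz, $\varphi\le2cG$, and $ce_x\le2\varphi_x$. Moreover, $G$ varies by a factor $1+O(c)$ on $\bar B(x,10\varphi_x)$, so

$$|\varphi(y)-\varphi(y')|\lesssim c^{3/2}\sqrt{e_x/\varphi_x}\,\|y-y'\|\qquad\big(y,y'\in\bar B(x,10\varphi_x)\big).\tag{6}$$

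For $x\in\Omega$, let $t=F(x)$ and choose $i$ with $F_i(x)=t$. Let $\omega$ be the unit vector from $x$ toward $q_i$, chosen arbitrarily if $x=q_i$. Define

$$z=x-t\omega\in\partial B_i,\qquad a(x)=z+\max\{t,\varphi(z)\}\,\omega .$$

By (i), $\varphi(z)\le cKr_i$, so $a(x)\in[x,q_i]\subset\Omega$. Since $F$ is 1-Lipschitz, $F=F_i$ on $[x,q_i]$. Call $x$ *shallow* if $t\le\varphi_x/2$, and *deep* otherwise.

All sites will have the form $a(x')$. Objects attached to $x'$ carry a prime, and its ball has index $j$.

**Step 1: a nearby site covers $x$.** We claim that if $p=a(x')$ satisfies

$$\|x-p\|\le\varphi_x-\tfrac14\min\{t,\varphi_x\}+c^{3/2}e_x,\tag{7}$$

then $\|x-p\|<f(p)$.

Suppose otherwise, and let $\rho=\|p-z'\|=F_j(p)$. Then

$$\varphi(z')\le\rho\le f(p)\le\|x-p\|\le2\varphi_x .$$

Thus $v=x-z'$ has norm at most $4\varphi_x$, and $\varphi(z')\ge(1-8c)\varphi_x$. Comparison with (7) shows that $t<\varphi_x$. By (i), $r_j\ge\varphi(z')/(cK)\ge4\varphi_x$, so $\rho\le r_j/2$. Hypothesis (ii) now applies and gives

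$$w:=\|x-p\|-\rho+t/4\ \ge\ e_x/(4K).$$

On the other hand, $F_j(x)\le t$ means that $\|v-r_j\omega'\|\ge r_j-t$. Squaring gives $\langle v,\omega'\rangle\le t+\|v\|^2/(2r_j)$. Therefore,

$$\|x-p\|^2-\rho^2=\|v\|^2-2\rho\langle v,\omega'\rangle\ge\tfrac12\|v\|^2-2\rho t,$$

and so $\|v\|^2\lesssim\varphi_xw$. By (7) and (6),

$$w\le\varphi_x-\varphi(z')+c^{3/2}e_x\lesssim c^{3/2}\big(\sqrt{e_xw}+e_x\big).$$

Hence $w\lesssim c^{3/2}e_x$, a contradiction for small $c$.

**Step 2: regularity at shallow points.** Let $x$ and $x'$ be shallow. Write $a=a(x)$, $a'=a(x')$ and $\Delta=a'-a$. Then

$$F(a)=\varphi(z)=(1+O(c))\varphi_x,\qquad\|x-a\|\ge\varphi_x/3,\qquad\|a-q_i\|\ge r_i/2\ge\varphi_x .$$

We show that $\|z-z'\|\lesssim\|\Delta\|$. The triangle inequality gives

$$\|z-z'\|\le\|\Delta\|+2\varphi(z)+2c\|z-z'\|,$$

which settles the case $\|\Delta\|\ge\varphi_x$.

Otherwise, the same inequality gives $\|z-z'\|\le4\varphi_x$, so $\varphi_{x'}=(1+O(c))\varphi_x$. We now use the estimate for transport rays from [9]. With $\beta=\varphi_x/4$, the function $F$ increases at unit speed from $a-\beta\omega$ to $a+\beta\omega$, and likewise for $a'$. Compare the upper end of each segment with the lower end of the other, and add:

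$$4\beta\le\|\beta(\omega+\omega')-\Delta\|+\|\beta(\omega+\omega')+\Delta\| .$$

The parallelogram law gives $\beta\|\omega-\omega'\|\le\|\Delta\|$. Since $z=a-\varphi(z)\omega$,

$$\|z-z'\|\le\|\Delta\|+\varphi(z)\|\omega-\omega'\|+2c\|z-z'\|,$$

and again $\|z-z'\|\lesssim\|\Delta\|$.

Finally, the inequality $F(a')\ge F_i(a')$ and (5) give

$$\langle\omega,\Delta\rangle\le\varphi(z')-\varphi(z)+\|\Delta\|^2/r_i .\tag{8}$$

**Step 3: choice of the sites.** For each power of two $d\in[\varepsilon,1]$, let

$$X_d=\{x\in\Omega:d/2<G(x)\le d\},\qquad s_d=c^{3/2}\sqrt{h(d)e(d)} .$$

For each $d$, take as sites:

- a maximal $s_d$-separated subset of $\{a(x):x\in X_d\text{ shallow}\}$;
- a maximal $ch(d)/32$-separated subset of $\{a(x):x\in X_d\text{ deep}\}$.

If $x\in X_d$ is deep, then $\|x-a(x)\|\le(\frac12+c)\varphi_x$, and some site is within $\varphi_x/8$ of $a(x)$. This site is within $\frac34\varphi_x$ of $x$, so it satisfies (7).

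If $x\in X_d$ is shallow, then $\|x-a\|=\varphi(z)-t\le\varphi_x-t/4$. Some site $a'$ of the first kind has $\|\Delta\|\le s_d\lesssim c\sqrt{\varphi_xe_x}$, and in particular $\|\Delta\|\le\varphi_x$. By (5), (8), Step 2 and (6),

$$\|x-a'\|\le\|x-a\|+|\varphi(z')-\varphi(z)|+O(\|\Delta\|^2/\varphi_x)\le\|x-a\|+O(c^2e_x).$$

Hence $a'$ satisfies (7).

In both cases, every site nearest to $x$ satisfies (7) as well. By Step 1, the sites form a Voronoi certificate.

**Step 4: number of sites.** Fix $d$. Classify the points $x\in X_d$ by the power of two $r\le d$ with $r/2<\min\{r_i,d\}\le r$. By (iii), each class is covered by $M$ balls of radius $r$. For a nonempty class, (i) and $h(d)\le2d$ give $s_d\lesssim h(d)\lesssim r$, and thus $\|x-a(x)\|\lesssim r$.

The sites arising from a class therefore split into $O(M)$ groups of diameter at most $r/20$, in each of which all directions $\omega$ are within $1/10$ of one unit vector $\omega_0$.

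Take two sites of the first kind in one group. By (8) and Step 2, applied in both orders,

$$|\langle\omega_0,\Delta\rangle|\le\big(\tfrac15+O(c)\big)\|\Delta\|\le\tfrac12\|\Delta\| .$$

Their projections onto the $m$-dimensional space $\omega_0^\perp$ are thus at least $s_d/2$ apart. Hence a group has $O((r/s_d)^m)$ sites of the first kind.

A group has $O((r/h(d))^n)$ sites of the second kind. This is also $O((r/s_d)^m)$, because $r/h(d)\le d/h(d)\asymp h(d)/s_d$ and $h(d)/s_d\gtrsim1$.

Summing the geometric series over $r\le d$ gives $O(M(d/s_d)^m)$ sites for each $d$. Since $d/s_d\asymp(d/e(d))^{2/3}$, the proposition follows. ∎

## Appendix C: Proof of Theorem III.2

In parts (a) and (b), the balls will satisfy $r_i\ge\varepsilon/4$ and $f(q_i)\ge r_i+\varepsilon/2$. Let $d_i$ be the largest $d\in[\varepsilon,1]$ with $h(d)\le8r_i$, which exists because $h(\varepsilon)\le2\varepsilon$. For a finite set $Z$, define

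$$G(x)=\min\Big\{1,\ \varepsilon+\operatorname{dist}(x,Z),\ \min_i\big(d_i+\|x-q_i\|\big)\Big\},\tag{9}$$

omitting the middle term if $Z$ is empty.

If $d_i<1$, then $8r_i=h(d_i)\le2d_i$. It follows that $G\le2d_i$ on every $B_i$, so (i) holds with an absolute constant. It also follows that, for $d<1$, the set in (iii) lies within distance $d$ of

$$Z\cup\{q_i:r_i\le d\}.\tag{10}$$

For $d=1$, that set is covered by $O(1)$ unit balls.

**Part (a).** Fix a cover by $C_\varepsilon(f)$ balls $\bar B(p,f(p)-\varepsilon)$. A cell of level $d\le\varepsilon/2$ is covered by the ball recorded at $x_Q$. Hence the subdivision ends, the recorded balls cover $\Omega$, and their radii exceed $\varepsilon/4$.

We claim that a cell $Q$ of level $d$ is subdivided only if it meets a ball of the fixed cover with radius below $4d$. Indeed, let $x\in Q$ lie in a ball of that cover with center $p$ and radius at least $4d$.

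If $\|p-x_Q\|\le3d$, then $f(x_Q)\ge d+\varepsilon$, so the ball recorded at $x_Q$ contains $x$.

Otherwise, the segment $[x,p]$ crosses $\partial B(x_Q,2d)$ at a point $y\in\Omega$ whose distance to both ends is at least $d$. Some evaluated point $q$ of this sphere is within $\frac12\sqrt{\varepsilon d}$ of $y$. Applying (5) twice, with the linear terms canceling, gives

$$\|x-q\|+\|q-p\|\le\|x-p\|+\varepsilon/4 .$$

Thus $f(q)-\varepsilon/2\ge\|x-q\|$. Since $\|x-q\|\in[d,3d]$, a ball is recorded at $q$ and contains $x$. This proves the claim.

A ball of radius below $4d$ meets $O(1)$ cells of level $d$. Hence $O(C_\varepsilon(f))$ cells are processed at each level. Each costs $O((d/\varepsilon)^{m/2})$ evaluations, for a total of $O(C_\varepsilon(f)\kappa^{m/2})$.

Now take $e(d)=\varepsilon$ and $Z=\emptyset$. Hypothesis (ii) holds because $f-F_j\ge\varepsilon/2$. Every recorded ball of radius at most $d$ comes from a cell contained in a processed cell whose level lies in $(d/2,d]$. By (10), hypothesis (iii) holds with $M\lesssim C_\varepsilon(f)$. Proposition III.1 gives $O(C_\varepsilon(f)\kappa^{2m/3})$ sites, as required.

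**Part (b).** Let $q_i$ be the centers of a cover attaining $C_\varepsilon(f)$, and put $r_i=f(q_i)-\varepsilon/2$. We may assume that all $r_i\le1$, since otherwise $V(f)=1$.

Let $Z$ be the set of vertices of the power cells of these balls, clipped to $\Omega$. These points are projections of vertices of the polyhedron

$$\big\{(x,y)\in\Omega\times\mathbb R:\ y\ge2\langle x,q_i\rangle-\|q_i\|^2+r_i^2\ \text{ for all } i\big\}.$$

By the Upper Bound Theorem [12], a polyhedron in $\mathbb R^{n+1}$ defined by $N$ inequalities has $O(N^{\lceil n/2\rceil})$ vertices. Hence $|Z|\lesssim C_\varepsilon(f)^{\lceil n/2\rceil}$.

Since the balls cover $\Omega$, the $i$-th clipped cell lies in $B_i$. Write a point $x$ of this cell as a convex combination $\sum_v\lambda_vv$ of its vertices. Then

$$\operatorname{dist}(x,Z)^2\le\sum_v\lambda_v\|v-x\|^2=\sum_v\lambda_v\|v-q_i\|^2-\|x-q_i\|^2\le r_i^2-\|x-q_i\|^2\le2F(x).$$

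With $e(d)=\varepsilon+d^2$, this gives $e(G(x))\lesssim\varepsilon+F(x)$, so (ii) holds. By (10), hypothesis (iii) holds with $M\lesssim C_\varepsilon(f)+|Z|$. Finally,

$$\sum_d\Big(\frac d{\varepsilon+d^2}\Big)^{2m/3}\lesssim\varepsilon^{-m/3},$$

because the terms decay geometrically on both sides of $d=\sqrt\varepsilon$.

**Part (c).** Let $q_i$ be the centers of a cover attaining $C(f)$, and put $r_i=f(q_i)\ge\varepsilon$. Take

$$e(d)=\eta d,\qquad G(x)=\min\Big\{1,\ \min_i\big(r_i+\|x-q_i\|\big)\Big\}.$$

On $B_i$ we have $h(G)\le G\le2r_i$, which gives (i). Hypothesis (iii) holds with $M\lesssim C(f)$, as in (10). For points as in (ii),

$$f(p)-F_j(p)\ge\eta\|p-q_j\|\ge\eta r_j/2,\qquad G(x)\le2G(p)\le4r_j,$$

so (ii) holds as well. The sum in Proposition III.1 has $O(\log\kappa)$ terms, each equal to $\eta^{-2m/3}$. ∎
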